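\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\def\E{{\mathrm{E}}}
\def\cE{{\mathcal{E}}}
\def\hE{{\hat{\mathcal{E}}}}
\def\bX{{\boldsymbol{X}}}
\def\bTheta{{\boldsymbol{\Theta}}}
\def\bOmega{{\boldsymbol{\Omega}}}
\def\bS{{\mathbf{S}}}
\def\bG{{\mathbf{G}}}
\def\bJ{{\mathbf{J}}}
\def\bh{{\mathbf{h}}}
\def\bu{{\mathbf{u}}}
\def\bv{{\mathbf{v}}}
\def\bw{{\mathbf{w}}}
\def\bx{{\mathbf{x}}}
\def\by{{\mathbf{y}}}

\title{A short proof of selection consistency\\ for pairwise likelihood truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated pairwise likelihood estimator of Casa, Ferrari and Huang selects the
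nonzero entries of a covariance matrix by penalizing the weights of bivariate scores,
with a penalty level chosen by testing. Their main theorem says that the selection is
consistent when the dimension grows exponentially in a power of the sample size. We
give a short, self-contained proof under the same conditions. The idea is to examine a
single nonrandom penalty level, equal to a bound on the sampling error of the second
and fourth moments. At this level the penalty removes every null pair, and at or below
it the penalty is too weak to remove a true pair from the oracle fit. Exact recovery
then follows deterministically, and probability is used only in one application of
Bernstein's inequality. The same proof allows more variables, more nonzero covariances
and a wider range of test thresholds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deciding which variables are correlated is a basic task in multivariate analysis. In
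genomics, finance and climate science it often has to be done with far more variables
than observations, and this is feasible mainly when most covariances vanish. For a
method that exploits such sparsity, a first question is whether it finds the right zeros.

Consider i.i.d.\ copies $\bX^{(1)},\dots,\bX^{(n)}$ of a centered vector
$\bX=(X_1,\dots,X_p)^\top$ with covariance $\bTheta=(\theta_{jk})$, and put
$\bS=(S_{jk})=n^{-1}\sum_i\bX^{(i)}\bX^{(i)\top}$. The object to be recovered is
$\cE=\{jk: j\le k,\ \theta_{jk}\ne0\}$, which consists of the $p$ diagonal indices and
$m_0$ off-diagonal ones. We call the pairs outside $\cE$ null. The law of $\bX$, and
with it $p$ and $m_0$, may depend on $n$.

Two established approaches are to threshold $\bS$ \citep{bickel,cai} and to penalize
the Gaussian likelihood \citep{lam}. A third starts from a composite likelihood
\citep{lindsay,cox} and penalizes the weights of its components. \citet{huang} do this
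with an $L_1$-penalty, and \citet{dicaterina} obtain model selection by making the
penalty adaptive in the sense of \citet{zou}. The truncated pairwise likelihood (TPL)
estimator of \citet{casa} applies this approach to covariance matrices. It uses the
smallest penalty $\hat\lambda$ at which all selected covariances pass a marginal test.
The main result of that paper, its Theorem~4, is that $\cE$ is recovered with
probability tending to one even when $p$ is exponential in a power of $n$. Throughout,
we use the numbering of the arXiv version.

The only proof of this theorem known to us is the original one, which goes through six
lemmas. Four are probabilistic: a truncation bound, and separate concentration results
for $\bS$, for the score covariance matrix and for its active block. The fifth bounds
the norm of the fitted weights. The sixth bounds the random variable $\hat\lambda$ in
terms of the test threshold, by studying the next pair to enter the solution path.

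This paper gives a simpler proof. Let $\delta$ bound the error of all sample moments of
orders two and four, and set the penalty level $\lambda/n$ equal to $\delta$. The
adaptive penalty coefficient of a null pair is then at least $1/\delta$, which excludes
that pair. Since $\hat\lambda$ is an infimum, it follows that $\hat\lambda/n\le\delta$.
The coefficient of a true pair is therefore $O(\delta)$, the same order as the sampling
error, and one perturbation inequality handles both. Entry points of the path play no
role, the bound on $\hat\lambda$ does not involve the test threshold, and a single
event replaces the three concentration results. The exponents of the original statement
appear only in a short calculation at the end.

The tools are standard. Solving the problem on the true support and checking optimality
off it is the primal--dual witness method of \citet{wainwright}. The closest use of such
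a restricted solution is in \citet[Theorem~3.2]{dicaterina}, for a nonrandom penalty and
under eigenvalue bounds on the whole score covariance matrix. Bounding a data-driven
penalty by one value that passes its defining test is familiar from Lepski-type rules;
see \citet{chichignoud}. Lemma~\ref{lem:moments} is an elementary instance of the
sub-Weibull maximal inequalities studied by \citet{kuchibhotla}. From \citet{casa} we
keep the use of the test to rule out null pairs and of Condition~C3 to rule out zero
weights.

Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:prop} states the
conditions and results, Section~\ref{sec:example} gives an example, and
Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Pairwise likelihood truncation}\label{sec:method}

\subsection{Scores and the penalized criterion}

Scores and weights are indexed by the pairs $jk$ with $j\le k$, which we also denote by
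$a$ and $b$. The marginal score $\bu_{jj}(\bTheta;\bX)$ has the entry
$(X_j^2-\theta_{jj})/\theta_{jj}^2$ in position $jj$ and zeros elsewhere. For $j<k$, let
$\bTheta_{jk}$ be the covariance matrix of $(X_j,X_k)^\top$, assumed nonsingular, and put
\begin{equation}\label{eq:G}
\bOmega=\bTheta_{jk}^{-1},\qquad \by=\bOmega\,(X_j,X_k)^\top,\qquad
\bG=\by\by^\top-\bOmega .
\end{equation}
The bivariate score $\bu_{jk}(\bTheta;\bX)$ has the entries $G_{11}/2$, $G_{22}/2$ and
$G_{12}$ in positions $jj$, $kk$ and $jk$, and zeros elsewhere. These are Equations
(3)--(5) of \citet{casa} in matrix notation. The data need not be Gaussian.

The score covariance matrix $\bJ$ and its estimate $\hat\bJ$ have entries
\[
J_{ab}=\E\{\bu_a(\bTheta;\bX)^\top\bu_b(\bTheta;\bX)\},\qquad
\hat J_{ab}=\frac1n\sum_{i=1}^n\bu_a(\bS;\bX^{(i)})^\top\bu_b(\bS;\bX^{(i)}),
\]
and their diagonals form the vectors $\bh$ and $\hat\bh$. Both matrices are positive
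semidefinite, and
\begin{equation}\label{eq:local}
J_{ab}=\hat J_{ab}=0\quad\text{if $a$ and $b$ have no variable in common.}
\end{equation}
For $\lambda\ge0$, the weights minimize the convex function
\begin{equation}\label{eq:crit}
\hat d_\lambda(\bw)=\frac12\bw^\top\hat\bJ\bw-\bw^\top\hat\bh
+\frac{\lambda}{n}\sum_{j<k}\frac{|w_{jk}|}{S_{jk}^2}.
\end{equation}
The sign of the linear term follows Equations (9) and (15) of \citet{casa}. The opposite
sign, printed in their Equation (13), would replace $\bw$ by $-\bw$ and select the same
pairs. Two conventions cover degenerate samples. If $S_{jk}=0$ for some $j<k$, we fix
$w_{jk}=0$. If $\hat h_{jj}=0$, then $w_{jj}$ does not appear in \eqref{eq:crit} and we
fix $w_{jj}=1$.

\subsection{Selection of $\lambda$}

Given a threshold $\gamma>0$, say that $jk$ passes its test if
\[
T_{jk}:=\frac{nS_{jk}^2}{S_{jk}^2+S_{jj}S_{kk}}>\gamma .
\]
Call $\lambda\ge0$ \emph{admissible} if $\hat d_\lambda$ has a minimizer supported on
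indices that pass their tests. Let
\begin{equation}\label{eq:lambda}
\hat\lambda=\inf\{\lambda\ge0:\ \lambda\text{ is admissible}\},
\end{equation}
and let $\hat\bw$ be such a minimizer at $\hat\lambda$. The selected set and the TPL
estimator are
\[
\hE=\{jk:\hat w_{jk}\ne0\},\qquad \hat\theta_{jk}=S_{jk}\,\mathbb I(jk\in\hE).
\]
\citet{casa} work with unique minimizers, in which case these are their rules (22) and
(12); see also the Remark at the end of the Appendix. We do not need uniqueness. Whenever
we assert that $\hE=\cE$, we also assert that $\hat\bJ$ is defined and that the infimum
in \eqref{eq:lambda} is attained.

\section{Properties}\label{sec:prop}

Let $\xi$ consist of the off-diagonal pairs $jk\in\cE$ together with their margins $jj$
and $kk$, so that $|\xi|\le3m_0$. A subscript $\xi$ denotes the corresponding subvector
or principal submatrix, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix.
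The conditions are those of \citet{casa}, written with one constant $K\ge1$ that does
not depend on $n$.
\begin{itemize}
\item[\bf C1] $1/K\le|\theta_{jk}|\le K$ for every $jk\in\cE$.
\item[\bf C2] The entries of $\bJ$, $\bJ_\xi^{-1}$ and $\bw^*:=\bJ_\xi^{-1}\bh_\xi$ are at
most $K$ in absolute value.
\item[\bf C3] $\|\bJ_\xi\bx-\bh_\xi\|_1>1/K$ for every $\bx\in\mathbb R^{\xi}$ that has a
zero entry.
\item[\bf C4] For a fixed $r>0$, $\Pr(|X_j|>t)\le K\exp(-t^r)$ for all $j$ and all $t\ge0$.
\end{itemize}
When $m_0=0$, statements about $\xi$ are void.

The sample enters the argument only through the largest moment error
\[
\Delta=\max_Y\bigg|\frac1n\sum_{i=1}^nY(\bX^{(i)})-\E\,Y(\bX)\bigg|,
\]
where $Y$ ranges over the products of two or four coordinates, with repetitions allowed.
Our first result is deterministic.

\begin{theorem}[Exact recovery from accurate moments]\label{thm:det}
Under Conditions C1--C3, there is $\varepsilon>0$, depending only on $K$, such that
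$\hE=\cE$ whenever some $\delta>0$ satisfies
\[
\Delta\le\delta,\qquad (1+m_0)^2\delta\le\varepsilon,\qquad
\delta^2/\varepsilon\le\gamma/n\le\varepsilon .
\]
\end{theorem}

For a fixed distribution, take $\gamma=\varepsilon n$ and $\delta=\varepsilon/(1+m_0)^2$.
Fourth moments are finite by C2, so the law of large numbers gives $\Pr(\hE=\cE)\to1$.
This is Theorem~2 of \citet{casa}. When $p$ grows, Condition C4 shows that $\Delta$ is at
most of order
\[
\delta_n=\sqrt{\frac Ln}+\frac{L^{1+4/r}}{n},\qquad L=\log(np).
\]

\begin{theorem}[Selection consistency for large $p$]\label{thm:main}
Under Conditions C1--C4, suppose that
\begin{equation}\label{eq:rates}
(1+m_0)^2\delta_n\to0,\qquad n\delta_n^2=o(\gamma),\qquad \gamma=o(n).
\end{equation}
Then $\Pr(\hE=\cE)\ge1-12Kn^{-5}$ for all sufficiently large $n$.
\end{theorem}

The main theorem of \citet{casa} is the following special case.

\begin{corollary}[Theorem 4 of Casa, Ferrari and Huang]\label{cor:cfh}
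Assume Conditions C1--C4. Fix
\[
0<r_1<\frac r{8+r},\qquad
r_2=\min\Big(\frac r{32+4r},\ \frac{4+r}{32+4r}-\frac{r_1}4\Big),\qquad
0<c<\min(r_1,r_2).
\]
Suppose that $p=o\{\exp(n^{r_1-c})\}$, $m_0=o(n^{r_2-c})$, $\gamma=O(n^{1-2r_2})$ and
$\gamma^{-1}=O(n^{-r_1-4/(8+r)})$. Then, as $n\to\infty$,
\begin{itemize}
\item[(i)] $\Pr(\hE\subseteq\cE)\to1$;
\item[(ii)] $\Pr(\cE\subseteq\hE)\to1$.
\end{itemize}
Consequently $\Pr(\hE=\cE)\to1$.
\end{corollary}

On the event $\hE=\cE$, the TPL estimator equals the oracle estimator with entries
$S_{jk}\mathbb I(\theta_{jk}\ne0)$. So Corollary~1 of \citet{casa} also holds under
\eqref{eq:rates}.

To compare the two sets of rates, take $r=2$. Corollary~\ref{cor:cfh} requires at least
$\log p=o(n^{1/5})$ and $m_0=o(n^{1/20})$, with $\gamma$ of order between $n^{r_1+2/5}$
and $n^{9/10}$. Whenever $\log p=O(n^{1/5})$, Theorem~\ref{thm:main} requires only
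$m_0=o\{(n/L)^{1/4}\}$, $L=o(\gamma)$ and $\gamma=o(n)$. For bounded $m_0$ it also covers
$\log p=o(n^{1/3})$, for instance with $\gamma=n\delta_n$.

\section{An example}\label{sec:example}

The conditions can hold with one $K$ for all $m_0$ and $p\ge2m_0$, so the wider range
\eqref{eq:rates} is not vacuous. Let $\bX$ be Gaussian with variances $1/2$. Suppose that
$m_0$ disjoint pairs of variables have a fixed correlation $\rho$, with $0<|\rho|<1$, and
that all other correlations vanish. Conditions C1 and C4 hold, the latter with $r=2$. By
\eqref{eq:local} and the formula for Gaussian fourth moments, $\bJ_\xi$ is block
diagonal. In the order $jj,kk,jk$, each block equals
\[
4\begin{pmatrix}2&0&1\\0&2&1\\1&1&H\end{pmatrix},\qquad
H=\frac{2+\rho^2}{(1-\rho^2)^2}>2 .
\]
This matrix is invertible, and the corresponding block of $\bw^*$ is
$(H,H,2H-4)^\top/(2H-2)$. All diagonal entries of $\bJ$ equal $8$ or $4H$, so C2 holds.
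Since $\bw^*$ has no zero entry, a vector with a zero entry leaves a residual in that
block whose norm is at least a positive constant depending only on $\rho$. This gives C3.

\section{Conclusion and final remarks}\label{sec:conclusion}

Selection consistency of the TPL estimator comes from a separation of scales. At
$\lambda=n\delta$ the penalty coefficient is of order $\delta$ on true pairs and at least
$1/\delta$ on null pairs. The rule \eqref{eq:lambda} can only lower the penalty from this
level, and the tests keep null pairs out when it does so. The threshold $\gamma$ is used
only to separate the test statistics.

Theorem~\ref{thm:det} uses neither independence nor Condition C4. Any bound on $\Delta$,
for example for dependent or heavier-tailed observations, therefore gives a recovery
result. We do not claim that the requirement $(1+m_0)^2\delta\le\varepsilon$ is sharp.

\appendix
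\section*{Appendix - Proofs of theorems}

The letter $C$ denotes constants that depend only on $K$ and may change from line to line.

\begin{lemma}\label{lem:moments}
Under Condition C4, there is $A=A(K,r)$ such that $\Pr(\Delta>A\delta_n)\le12Kn^{-5}$ for
all $n\ge3$.
\end{lemma}

\begin{proof}[\bf Proof]
We use Bernstein's inequality \citep[Section~2.8]{boucheron} in the following form. If
$\bar W$ is the average of $n$ i.i.d.\ centered variables with variance at most $V$ and
absolute value at most $B$, then $\Pr\{|\bar W|>(2Vx/n)^{1/2}+Bx/n\}\le2e^{-x}$ for $x>0$.

Let $Y$ be one of the at most $2p^4$ products in $\Delta$. By C4 and H\"older's
inequality, $\E Y^2\le V$ for some $V=V(K,r)$. Put $\tau=(6L)^{1/r}\ge1$ and
$Z=Y\,\mathbb I(|Y|\le\tau^4)$. If $Y\ne Z$, then some factor of $Y$ exceeds $\tau$ in
absolute value. Hence $\Pr(Y\ne Z)\le4K(np)^{-6}$, and
$|\E Y-\E Z|\le2(KV)^{1/2}n^{-3}$ by the Cauchy--Schwarz inequality. Apply Bernstein's
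inequality to $Z-\E Z$ with $B=2\tau^4$ and $x=5L$. Outside an event of probability at most
$2p^4\{4Kn(np)^{-6}+2(np)^{-5}\}\le12Kn^{-5}$, no observed product is truncated and
\[
\Delta\le(10VL/n)^{1/2}+10\tau^4L/n+2(KV)^{1/2}n^{-3}\le A\delta_n. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:J}
Under Conditions C1 and C2, if $\Delta$ is below a positive constant depending only on
$K$, then $\hat\bJ$ is defined and $\|\hat\bJ-\bJ\|_{\max}\le C\Delta$.
\end{lemma}

\begin{proof}[\bf Proof]
Each $J_{ab}$ is a rational function of the second and fourth moments of at most four
variables, and $\hat J_{ab}$ is the same function of the sample moments. These functions
come from a fixed finite list, and their denominators are products of variances and of
determinants $\det\bTheta_{jk}$. By the mean value theorem, it suffices to show that the
population moments are bounded and that the denominators are bounded away from zero.

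The variances lie in $[1/K,K]$, and $\E X_j^4=\theta_{jj}^2+\theta_{jj}^4h_{jj}\le2K^5$.
H\"older's inequality then bounds the mixed moments. For the determinants, \eqref{eq:G}
gives $\E\,\by\by^\top=\bOmega$ and
\[
G_{12}^2-G_{11}G_{22}
=\Omega_{22}y_1^2+\Omega_{11}y_2^2-2\Omega_{12}y_1y_2-\det\bOmega .
\]
The right side has mean $\det\bOmega$, and the left side is at most
$G_{12}^2+(G_{11}^2+G_{22}^2)/2\le2\|\bu_{jk}\|_2^2$. Thus
$1/\det\bTheta_{jk}\le2h_{jk}\le2K$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:det}]
Write $q=1+m_0$, so that $|\xi|\le3q$ and $\delta\le q\delta\le q^2\delta\le\varepsilon$.
We take $\varepsilon$ small enough for Lemma~\ref{lem:J} and for the finitely many
inequalities below. The constants $C$ do not depend on this choice.

\medskip\noindent{\bf Step 1: the tests.}
By C1, we have $1/(2K)\le|S_a|\le2K$ for $a\in\cE$, while $|S_a|\le\delta$ for
$a\notin\cE$. Hence $T_a\ge n/(32K^4)>\gamma$ for $a\in\cE$, and
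$T_a\le4K^2n\delta^2\le\gamma$ for $a\notin\cE$. So $\lambda$ is admissible exactly when
$\hat d_\lambda$ has a minimizer that vanishes off $\cE$.

\medskip\noindent{\bf Step 2: the oracle fit for $\lambda\le n\delta$.}
For $\bx\in\mathbb R^\xi$, Condition C2 gives $\|\bx\|_\infty\le K\|\bJ_\xi\bx\|_1$. By
Lemma~\ref{lem:J}, it follows that
$\|(\hat\bJ_\xi-\bJ_\xi)\bx\|_1\le Cq^2\delta\|\bx\|_\infty\le\|\bJ_\xi\bx\|_1/2$.
Therefore
\begin{equation}\label{eq:key}
\|\bx\|_\infty/K\le\|\bJ_\xi\bx\|_1\le2\|\hat\bJ_\xi\bx\|_1 .
\end{equation}
In particular, $\hat\bJ_\xi$ is nonsingular and hence positive definite.

Fix $\lambda\in[0,n\delta]$ and minimize $\hat d_\lambda$ over the vectors that vanish off
$\cE$. By \eqref{eq:local}, the objective splits into a strongly convex function of
$\bw_\xi$ and the terms $\hat h_{jj}(w_{jj}^2/2-w_{jj})$ for $jj\in\cE\setminus\xi$. So
there is a unique solution $\bv=\bv(\lambda)$, and it equals $1$ on $\cE\setminus\xi$.
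Both $\bv_\xi$ and $\bw^*$ nearly solve the same linear system:
\[
\|\hat\bJ_\xi\bv_\xi-\hat\bh_\xi\|_\infty\le4K^2\delta,\qquad
\|\hat\bJ_\xi\bw^*-\hat\bh_\xi\|_\infty\le Cq\delta .
\]
The first bound follows from the Karush--Kuhn--Tucker (KKT) conditions for $\bv$, since
$\lambda/(nS_a^2)\le4K^2\delta$ on $\cE$. The second follows from $\bJ_\xi\bw^*=\bh_\xi$,
$\|\bw^*\|_\infty\le K$ and Lemma~\ref{lem:J}. Taking $\bx=\bv_\xi-\bw^*$ in
\eqref{eq:key}, we obtain
\[
\|\bv_\xi-\bw^*\|_\infty/K\le\|\bJ_\xi\bv_\xi-\bh_\xi\|_1\le Cq^2\delta\le1/K .
\]
By C3, no entry of $\bv_\xi$ is zero. Thus, for every $\lambda\in[0,n\delta]$,
\begin{equation}\label{eq:oracle}
\bv(\lambda)\text{ has support exactly }\cE,\qquad\|\bv(\lambda)\|_\infty\le K+1 .
\end{equation}

\medskip\noindent{\bf Step 3: the value $\lambda=n\delta$ is admissible.}
Let $\bv=\bv(n\delta)$ and $a=jk\notin\cE$. By \eqref{eq:local}, only the indices in
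$\xi\cup\{jj,kk\}$ contribute to $(\hat\bJ\bv)_a$. The entries of $\hat\bJ$ and $\bv$ are
bounded by $C$, so
\begin{equation}\label{eq:dual}
S_a^2\,\big|(\hat\bJ\bv-\hat\bh)_a\big|\le Cq\delta^2<\delta=\lambda/n .
\end{equation}
This verifies the KKT condition for a zero weight at $a$. The conditions on $\cE$ hold by
construction. Hence $\bv$ minimizes $\hat d_{n\delta}$, and $\hat\lambda\le n\delta$.

\medskip\noindent{\bf Step 4: the infimum.}
Take admissible values $\lambda_i\le n\delta$ with $\lambda_i\to\hat\lambda$. By Step~1,
$\hat d_{\lambda_i}\{\bv(\lambda_i)\}\le\hat d_{\lambda_i}(\bw)$ for all $\bw$. By
\eqref{eq:oracle}, a subsequence of $\bv(\lambda_i)$ converges. Its limit vanishes off
$\cE$ and, by continuity of $\hat d_\lambda(\bw)$ in $(\lambda,\bw)$, minimizes
$\hat d_{\hat\lambda}$. So $\hat\lambda$ is admissible and $\hat\bw=\bv(\hat\lambda)$. Now
\eqref{eq:oracle} gives $\hE=\cE$.
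\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Apply Theorem~\ref{thm:det} with $\delta=A\delta_n$. Its first hypothesis holds with the
stated probability by Lemma~\ref{lem:moments}. The other two hold for large $n$ by
\eqref{eq:rates}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:cfh}]
We check \eqref{eq:rates}. Here $L=o(n^{r_1})$ and $r_1(1+8/r)<1$, so
\[
n\delta_n^2=L\big\{1+(L^{1+8/r}/n)^{1/2}\big\}^2=o(n^{r_1})=o(\gamma).
\]
Since $4r_2+r_1\le(4+r)/(8+r)<1$, we have $(1+m_0)^4\delta_n^2=o(n^{4r_2+r_1-1})\to0$.
Finally, $\gamma=o(n)$ because $r_2>0$.
\end{proof}

\begin{remark}
Equation (17) of \citet{casa} describes the selected set through a weak KKT inequality.
Read literally, it also includes pairs of zero weight for which that inequality is an
equality. Their estimator sets such pairs to zero, and their proofs treat them as not yet
selected at $\hat\lambda$. This is why $\hE$ is the support of $\hat\bw$ here. One may
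still require these boundary pairs to pass their tests when defining $\hat\lambda$, and
the proof above covers that variant. The inequality in \eqref{eq:dual} is strict, so
$n\delta$ still qualifies, and Step~4 applies to any sequence of qualifying values in
$[0,n\delta]$ that tends to their infimum.
\end{remark}

\end{document}
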